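# On the Size of a Hierarchy of Robust Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how small the coarse spaces of the multilevel GenEO preconditioner of Al Daas, Grigori, Jolivet, and Tournier can be made. We use Boolean partitions of unity throughout. On each level, the method selects the smallest spaces satisfying a local inequality with threshold $\tau$. This choice can be far from the best one for the hierarchy as a whole. For the finite difference Laplacian with $n$ unknowns in dimension $d\ge2$, with $\tau\ge2$ and nested cubic subdomains of initial width at least $C\tau\log\tau\log n$, we prove that the coarsest matrix has order at least $c(n^{1/d}/\tau)^{d-1}$, whatever the number of levels.

We then add to each Galerkin matrix a diagonal matrix made of eigenvalues that have already been computed. The condition number bound of each level is preserved. For every symmetric positive definite matrix, the new hierarchy is minimal on all levels and subdomains at once, up to a constant factor in the thresholds, among hierarchies that inherit the same local matrices and satisfy the local inequality. For the Laplacian above, with $\tau$ at least a fixed multiple of the coarsening ratio, it needs at most one vector per subdomain after a number of levels logarithmic in the initial width.

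**Key words.** domain decomposition, multilevel, spectral coarse spaces, non-Galerkin coarse matrices

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

We are interested in preconditioners for
$$Ax=f,$$
where $A\in\mathbb R^{n\times n}$ is sparse and symmetric positive definite (SPD). The GenEO coarse space [13] gives a two-level Schwarz method whose condition number bound is chosen by the user. Its algebraic ingredient is a family of local symmetric positive semi-definite (LSPSD) matrices [1, 2].

Al Daas, Grigori, Jolivet, and Tournier [2] showed that such a family is inherited by the coarse matrix when subdomains are merged into superdomains. The construction can thus be repeated, which gives matrices $A_{i+1}=V_i^\top A_iV_i$ and preconditioners
$$M_i^{-1}=V_iA_{i+1}^{-1}V_i^\top+\sum_{j=1}^{N_i}R_{i,j}^\top\big(R_{i,j}A_iR_{i,j}^\top\big)^{-1}R_{i,j},\qquad i=1,\dots,L.\tag{1.1}$$
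The columns of $V_i$ come from the local eigenvectors whose eigenvalue $\lambda$ exceeds a threshold $\tau_i$, and $\kappa(M_i^{-1}A_i)$ is bounded in terms of $\tau_i$. Intermediate systems are solved by inner iterations, and $A_{L+1}$ is factorized.

The recursion is meant to make $A_{L+1}$ small, but the theory says nothing about its order. We therefore ask: *given the thresholds, how small can the hierarchy be, and does the smallest choice on each level lead to a small last level?*

Other multilevel spectral methods are analyzed by Willems [14] and by Bastian et al. [4]. Southworth et al. [12] and Krzysik et al. [8, 9] develop an algebraic variant with Boolean partitions of unity, which is the setting adopted here. In adaptive multilevel BDDC [11], constraints are chosen optimally one level at a time. The estimates in these works concern convergence. We know of no earlier result that minimizes the dimensions over a whole hierarchy.

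Our answer has three parts.

1. The recursion of [2] may fail to produce a small matrix. For the Laplacian on nested cubes whose initial width exceeds the thresholds by logarithmic factors, the number of vectors per subdomain grows at least like the surface of the subdomain (Theorem 5.2).

2. With eigenvectors normalized in the energy norm, we replace the Galerkin product by
$$A_{i+1}=V_i^\top A_iV_i+\operatorname{diag}(\tau_i/\lambda),\tag{1.2}$$
and add the same diagonal entries to the inherited LSPSD matrices. The bound of [2, Theorem 5.3] still holds, with the overlap constant taken over all levels (Theorem 3.4). For any SPD matrix, no local space is then larger than that of any admissible hierarchy whose thresholds are at least one and smaller by a fixed factor (Theorem 4.4). Admissible means that the local inequality behind the bound holds, with the same subdomains and first-level LSPSD matrices.

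3. For diffusion on a grid, with bounded contrast and a threshold at least a fixed multiple of the coarsening ratio, (1.2) gives local dimensions bounded independently of the depth (Theorem 5.3). This restriction on the threshold is necessary up to a constant (Proposition 5.4).

The closest idea to (1.2) known to us is the rescaling of inherited stabilization terms in multigrid for discontinuous Galerkin methods [5]. It also changes the balance between interior and interface energies, but it uses mesh sizes and fixed polynomial spaces. Scaled coarse corrections in aggregation methods go back to Braess [6], and local certification of each level is used by Napov and Notay [10]. Our inner iterations are those of Axelsson and Vassilevski [3].

Section 2 recalls two lemmas. Section 3 defines admissible hierarchies and bounds their condition numbers. Section 4 estimates their dimensions, and section 5 treats the diffusion problem.

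**Context and notation.** We identify symmetric matrices with forms, and write $a(u,w)=u^\top Aw$ and $a(u)=a(u,u)$.

For $i=1,\dots,L$, the sets $\omega_{i,j}$, $1\le j\le N_i$, partition $[1;n]$. They are nested: $\omega_{i+1,j}=\bigcup_{p\in\mathcal G_{i,j}}\omega_{i,p}$. The diagonal matrix $D_{i,j}$ keeps the entries in $\omega_{i,j}$ and sets the others to zero. Its range is $U_{i,j}$.

Let $\bar\omega_{i,j}$ consist of $\omega_{i,j}$ and its neighbors in the graph of $A$, and let
$$\mathcal N_{i,j}=\{p:\ \omega_{i,p}\cap\bar\omega_{i+1,j}\neq\emptyset\}\supset\mathcal G_{i,j}.$$
The overlapping subdomains are $\Omega_{1,j}=\bar\omega_{1,j}$ and $\Omega_{i+1,j}=\bigcup_{p\in\mathcal N_{i,j}}\omega_{i,p}$. This is the overlap of [2] when the blocks of the coarse matrices are regarded as dense. We suppose that on each level they can be colored with $k_c$ colors so that two sets of one color are disjoint and not joined by an edge.

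On level 1 we are given LSPSD forms $\tilde a_{1,j}$. They are positive semi-definite, depend only on the entries in $\Omega_{1,j}$, and satisfy $\sum_j\tilde a_{1,j}\le k\,a$. We take $k$ large enough that no unknown lies in more than $k$ overlapping subdomains of one level. Finally, we set
$$t_{i,j}=\sum_{p:\ \omega_{1,p}\subset\omega_{i,j}}\tilde a_{1,p}.$$
The form $t_{i,j}$ depends only on the entries in $\bar\omega_{i,j}$, and $\sum_jt_{i,j}\le k\,a$.

## 2. Background

The first lemma controls condition numbers, and the second controls dimensions.

**Lemma 2.1 (fictitious subspace lemma).** *Let $A$ and $B$ be SPD and let $\mathcal R$ be a matrix with $(\mathcal Rv)^\top A\mathcal Rv\le c_u\,v^\top Bv$ for all $v$. Suppose that every $u$ can be written $u=\mathcal Rv$ with $c_l\,v^\top Bv\le u^\top Au$. Then the spectrum of $\mathcal RB^{-1}\mathcal R^\top A$ lies in $[c_l,c_u]$.*

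*Proof.* See [7, Lemma 7.4]. □

For an SPD form $g$ and a semi-definite form $f$ on a space $X$, let $\nu(g,f)$ be the largest dimension of a subspace on which $g(v)>f(v)$ for all $v\ne0$. If $g\le f$ on a subspace of codimension $m$, then $\nu(g,f)\le m$.

**Lemma 2.2.** *Let $g$ be SPD, let $s$ and $f$ be semi-definite on $X$, and let $\tau>0$.*

*(a) Let $Z$ be spanned by the solutions of $s(\phi,\cdot)=\mu\,g(\phi,\cdot)$ with $\mu<1/\tau$, and let $\Pi$ be the $g$-orthogonal projection on $Z$. Then*
$$g(v-\Pi v)+\tau s(\Pi v)\le\tau s(v)\qquad\forall v\in X.$$

*(b) If a subspace $Z$ satisfies $\min_{z\in Z}g(v-z)\le f(v)$ for all $v\in X$, then $\dim Z\ge\nu(g,f)$.*

*Proof.* In an eigenbasis we have $g(v-\Pi v)\le\tau s(v-\Pi v)$ and $s(v)=s(v-\Pi v)+s(\Pi v)$, which gives (a). A subspace of dimension greater than $\dim Z$ contains some $v\neq0$ that is $g$-orthogonal to $Z$. This vector has $g(v)\le f(v)$, which gives (b). □

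## 3. Extension of the class of hierarchies

In this section we allow arbitrary local spaces and arbitrary semi-definite block diagonal additions to the coarse matrices. All coarse spaces are viewed as subspaces of $\mathbb R^n$.

### 3.1. Admissible hierarchies

**Definition 3.1 (hierarchy).** Let $X_1=\mathbb R^n$ and $a_1=a$. For $i=1,\dots,L$, put $X_{i,j}=D_{i,j}X_i$, and choose subspaces $Z_{i,j}\subset X_{i,j}$ and semi-definite forms $e_{i,j}$ on $Z_{i,j}$. On $X_{i+1}=\bigoplus_jZ_{i,j}$, define
$$a_{i+1}(u)=a_i(u)+\sum_{p=1}^{N_i}e_{i,p}(D_{i,p}u),\tag{3.1}$$
$$\tilde a_{i+1,j}(u)=\sum_{p\in\mathcal G_{i,j}}\tilde a_{i,p}(u)+\sum_{p\in\mathcal N_{i,j}}e_{i,p}(D_{i,p}u)\qquad(i<L).\tag{3.2}$$
For $v\in X_{i,j}$, let
$$s_{i,j}(v)=\min\{\tilde a_{i,j}(u):\ u\in X_i,\ D_{i,j}u=v\}.\tag{3.3}$$
The hierarchy is *admissible* for the thresholds $\tau_1,\dots,\tau_L$ if, for all $i$ and $j$,
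$$\min_{z\in Z_{i,j}}\big[a_i(v-z)+e_{i,j}(z)\big]\le\tau_i\,s_{i,j}(v)\qquad\forall v\in X_{i,j}.\tag{3.4}$$

For $e_{i,j}=0$, (3.2) is the inheritance rule of [2, Proposition 5.1], and (3.4) is the local inequality used in [2, Theorem 5.2].

Given bases of the spaces $Z_{i,j}$, let $A_i$ be the matrix of $a_i$ and $n_i$ its order. Let $V_i$ be the matrix of the inclusion $X_{i+1}\subset X_i$, and let $R_{i,j}$ select the basis vectors supported in $\Omega_{i,j}$. Then (1.1) is defined for every hierarchy.

**Definition 3.2 (Galerkin and shifted hierarchies).** Let $Z_{i,j}$ be spanned by the solutions $\phi\in X_{i,j}$ of
$$s_{i,j}(\phi,w)=\mu\,a_i(\phi,w)\qquad\forall w\in X_{i,j}\tag{3.5}$$
with $\mu<1/\tau_i$. The choice $e_{i,j}=0$ defines the *Galerkin hierarchy*. The choice $e_{i,j}=\tau_i\,s_{i,j}|_{Z_{i,j}}$ defines the *shifted hierarchy*.

Both are admissible by Lemma 2.2(a). By Lemma 2.2(b), both choose spaces of least dimension once the preceding levels are fixed.

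Problem (3.5) is the GenEO pencil $a_i(D_{i,j}u,D_{i,j}w)=\lambda\,\tilde a_{i,j}(u,w)$ after elimination of the overlap, with $\lambda=1/\mu\in(0,\infty]$; see [9, (2.8)–(2.9)]. In [2] the kernel of $\tilde a_{i,j}$ is first split off by a projection, whereas we work with the pencil itself, as in [4, 9, 13]. With this convention, the Galerkin hierarchy is [2, Algorithm 5.1] with Boolean partitions of unity. The shifted hierarchy is summarized below.

> **Algorithm 3.1. Shifted multilevel GenEO**
>
> For $i=1,\dots,L$:
> 1. Solve (3.5) concurrently on each subdomain. Keep $a_i$-orthonormal eigenvectors with $\mu<1/\tau_i$ as the columns of $V_i$.
> 2. Let $E_i$ be the diagonal matrix of the corresponding numbers $\tau_i\mu\in[0,1)$.
> 3. Set $A_{i+1}=V_i^\top A_iV_i+E_i$.
> 4. If $i<L$, set $\tilde A_{i+1,j}=\sum_{p\in\mathcal G_{i,j}}V_i^\top\tilde A_{i,p}V_i+R_{i+1,j}^\top R_{i+1,j}E_i$ for each $j$.

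### 3.2. Condition number at each level

We write $\varepsilon_i=a_i-a$ for the accumulated shift on $X_i$. The next proposition shows in particular that the forms $\tilde a_{i,j}$ are LSPSD for $a_i$.

**Proposition 3.3.** *In every hierarchy, for $u\in X_i$:*

*(a) $\varepsilon_i\ge0$, and $\varepsilon_i(u)=\sum_p\varepsilon_i(D_{i-1,p}u)$ if $i\ge2$;*

*(b) $\tilde a_{i,j}(u)$ depends only on the entries in $\Omega_{i,j}$, and $\tilde a_{i,j}(u)\ge t_{i,j}(u)+\varepsilon_i(D_{i,j}u)$;*

*(c) $\sum_j(\tilde a_{i,j}-t_{i,j})\le k\varepsilon_i$. Hence $\tilde a_{i,j}\le t_{i,j}+k\varepsilon_i$ and $\sum_j\tilde a_{i,j}\le k\,a_i$.*

*Proof.* By (3.1), $\varepsilon_i(u)=\sum_{l<i}\sum_pe_{l,p}(D_{l,p}u)$, which gives (a). By (3.2), $\tilde a_{i,j}(u)-t_{i,j}(u)$ is the same sum with the term $(l,p)$ multiplied by
$$\#\{q:\ \omega_{l+1,q}\subset\omega_{i,j},\ p\in\mathcal N_{l,q}\}.$$
This number is at least one if $\omega_{l,p}\subset\omega_{i,j}$. It vanishes unless $\omega_{l,p}$ meets $\bar\omega_{i,j}$, in which case $\omega_{l,p}\subset\Omega_{i,j}$. Its sum over $j$ is at most $k$. These facts give (b) and (c). □

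By (a), vectors of $X_i$ supported in different subdomains of one color are $a_i$-orthogonal. Therefore
$$a_i\Big(\sum_ju_j\Big)\le k_c\sum_ja_i(u_j)\qquad\text{for }u_j\in X_i\text{ supported in }\Omega_{i,j}.\tag{3.6}$$
The same inequality holds for $a$ and arbitrary vectors with these supports.

**Theorem 3.4.** *In an admissible hierarchy, the spectrum of $M_i^{-1}A_i$ lies in $[(2+(2k_c+1)k\tau_i)^{-1},\,k_c+1]$. In particular,*
$$\kappa(M_i^{-1}A_i)\le(k_c+1)\big(2+(2k_c+1)k\tau_i\big).$$

*Proof.* We follow the argument of [2, 13] and apply Lemma 2.1 to the map $(z,(u_j))\mapsto z+\sum_ju_j$ and the form $a_{i+1}(z)+\sum_ja_i(u_j)$. Since $a_i(z)\le a_{i+1}(z)$, counting the coarse space as one more color gives $c_u=k_c+1$.

For $u\in X_i$, let $z_j$ attain the minimum in (3.4) for $v=D_{i,j}u$. Put $u_j=D_{i,j}u-z_j$ and $z=\sum_jz_j=u-\sum_ju_j$. By (3.6), (3.4), and Proposition 3.3(c),
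$$\begin{aligned}a_{i+1}(z)+\sum_ja_i(u_j)&\le2a_i(u)+(2k_c+1)\sum_j\big[a_i(u_j)+e_{i,j}(z_j)\big]\\&\le2a_i(u)+(2k_c+1)\tau_i\sum_j\tilde a_{i,j}(u)\\&\le\big(2+(2k_c+1)k\tau_i\big)a_i(u).\qquad\square\end{aligned}$$

## 4. Dimension of the coarse spaces

Inequality (3.4) allows a loss of a factor $\tau_i$ on every local eigenvector. The Galerkin hierarchy uses this allowance only on the discarded ones. The shifted hierarchy also uses it on the retained ones, whose local energy it increases, so that they are easier to discard later. To quantify the effect, we introduce a count that does not depend on any choice of coarse spaces.

**Definition 4.1 (counting function).** For positive numbers $\theta=(\theta_1,\dots,\theta_L)$, define forms on the fine spaces $U_{i,j}$ by $f_{1,j}=\theta_1s_{1,j}$ and
$$f_{i+1,j}(v)=\theta_{i+1}\min\Big\{t_{i+1,j}(u)+\sum_{p\in\mathcal N_{i,j}}f_{i,p}(D_{i,p}u):\ u\in\mathbb R^n,\ D_{i+1,j}u=v\Big\}.\tag{4.1}$$
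We set $\nu_{i,j}(\theta)=\nu(a|_{U_{i,j}},f_{i,j})$.

This count bounds the shifted hierarchy from above and every admissible hierarchy from below.

**Proposition 4.2.** *The shifted hierarchy with thresholds $\tau_i>1$ satisfies $\dim Z_{i,j}\le\nu_{i,j}(\theta)$, where $\theta_i=\tau_i-1$.*

*Proof.* We first show that $\theta_is_{i,j}\ge f_{i,j}$ on $X_{i,j}$. This is an equality for $i=1$. If it holds on level $i$, then $e_{i,p}=\tau_is_{i,p}\ge f_{i,p}$ on $Z_{i,p}$. By (3.2) and Proposition 3.3(b),
$$\tilde a_{i+1,j}(u)\ge t_{i+1,j}(u)+\sum_{p\in\mathcal N_{i,j}}f_{i,p}(D_{i,p}u)\qquad\forall u\in X_{i+1}.$$
Minimizing with $D_{i+1,j}u$ fixed gives the inequality on level $i+1$.

Proposition 3.3(b) also gives $\varepsilon_i\le s_{i,j}$ on $X_{i,j}$. Every nonzero $v\in Z_{i,j}$ has $a_i(v)>\tau_is_{i,j}(v)$. Thus
$$a(v)=a_i(v)-\varepsilon_i(v)>(\tau_i-1)s_{i,j}(v)\ge f_{i,j}(v).\qquad\square$$

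**Proposition 4.3.** *Every hierarchy admissible for thresholds $\sigma_i\ge1$ satisfies $\dim Z_{i,j}\ge\nu_{i,j}(\theta)$, where $\theta_i=6kk_c\sigma_i$.*

*Proof.* By Lemma 2.2(b), it suffices to prove that for every fine vector $v\in U_{i,j}$ there is $z\in Z_{i,j}$ with
$$a(v-z)+\varepsilon_{i+1}(z)\le f_{i,j}(v).\tag{4.2}$$
For $i=1$, this follows from (3.4).

Assume (4.2) on level $i$ and let $v\in U_{i+1,j}$. Let $u$ attain the minimum in (4.1), and let $\Phi$ be that minimum, so that $f_{i+1,j}(v)=\theta_{i+1}\Phi$. We may suppose that $u$ is supported in $\Omega_{i+1,j}$. For $p\in\mathcal N_{i,j}$, let $z_p$ be given by (4.2) for $D_{i,p}u$. Put
$$w=\sum_{p\in\mathcal N_{i,j}}z_p\in X_{i+1},\qquad y=D_{i+1,j}w=\sum_{p\in\mathcal G_{i,j}}z_p.$$
By Proposition 3.3 and (3.6),
$$\begin{aligned}s_{i+1,j}(y)&\le t_{i+1,j}(w)+k\varepsilon_{i+1}(w)\\&\le2t_{i+1,j}(u)+2k\,a(u-w)+k\varepsilon_{i+1}(w)\\&\le2t_{i+1,j}(u)+2kk_c\sum_{p\in\mathcal N_{i,j}}\big[a(D_{i,p}u-z_p)+\varepsilon_{i+1}(z_p)\big]\le2kk_c\Phi.\end{aligned}$$
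In the same way, $a(v-y)+\varepsilon_{i+1}(y)\le k_c\Phi$.

By (3.4), there is $z\in Z_{i+1,j}$ with $a_{i+1}(y-z)+e_{i+1,j}(z)\le2kk_c\sigma_{i+1}\Phi$. Since $\varepsilon_{i+2}(z)=\varepsilon_{i+1}(z)+e_{i+1,j}(z)$, we obtain
$$\begin{aligned}a(v-z)+\varepsilon_{i+2}(z)&\le2\big[a(v-y)+\varepsilon_{i+1}(y)\big]+2a_{i+1}(y-z)+e_{i+1,j}(z)\\&\le(2k_c+4kk_c\sigma_{i+1})\Phi\le\theta_{i+1}\Phi.\qquad\square\end{aligned}$$

**Theorem 4.4.** *Let $Z'_{i,j}$ be the local spaces of any hierarchy admissible for thresholds $\sigma_i\ge1$. Let $Z_{i,j}$ be those of the shifted hierarchy with thresholds $\tau_i>1$, built on the same subdomains and first-level LSPSD forms. If $\tau_l\ge7kk_c\sigma_l$ for all $l$, then*
$$\dim Z_{i,j}\le\dim Z'_{i,j}\qquad\text{for all }i\text{ and }j.$$
*On a given level $i$, the conclusion holds under the weaker condition*
$$\prod_{p=l}^i(\tau_p-1)\ge\prod_{p=l}^i6kk_c\sigma_p\qquad\text{for }l=1,\dots,i.\tag{4.3}$$

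*Proof.* Let $f$ and $f'$ be the forms of Definition 4.1 for $\theta_l=\tau_l-1$ and $\theta'_l=6kk_c\sigma_l$. By (4.1), $f_{i,j}\ge q_if'_{i,j}$, where
$$q_1=\theta_1/\theta_1',\qquad q_{i+1}=(\theta_{i+1}/\theta'_{i+1})\min(1,q_i).$$
Thus $q_i=\min_{l\le i}\prod_{p=l}^i\theta_p/\theta'_p$, which is at least one under (4.3). Propositions 4.2 and 4.3 give
$$\dim Z_{i,j}\le\nu_{i,j}(\theta)\le\nu_{i,j}(\theta')\le\dim Z'_{i,j}.\qquad\square$$

The competing hierarchy may be designed with full knowledge of $A$. It may also keep very large spaces elsewhere in order to make a single $Z'_{i,j}$ small. Algorithm 3.1 matches all such hierarchies at once, with a factor $7kk_c$ in each threshold that does not depend on the depth. Condition (4.3) adds that a large threshold on a fine level can be replaced by moderate increases on several later levels.

## 5. Diffusion test case

Let $d,H,b\ge2$ be integers. The unknowns form the grid $[1;Hb^L]^d$, so $n=(Hb^L)^d$. The sets $\omega_{i,j}$ are the cubes of side $H_i=Hb^{i-1}$ that tile the grid. Vectors are extended by zero to $\mathbb Z^d$, and
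$$a(u)=\sum_{\{x,x'\}}\alpha_{xx'}\big(u(x)-u(x')\big)^2,\qquad1\le\alpha_{xx'}\le\Lambda,$$
where the sum runs over the edges of $\mathbb Z^d$.

The Neumann form $\tilde a_{1,j}$ is the sum over the edges with an endpoint in $\omega_{1,j}$. We have $\sum_jt_{i,j}\le2a$, and we may take $k=d+1$ and $k_c=3^d$. For a cube $Q=\omega_{i,j}$ we write $D_Q$, $t_Q$, $Z_Q$, and so on. The letters $c$ and $C$ denote positive constants depending only on $d$.

### 5.1. The Galerkin hierarchy

In this subsection $\alpha\equiv1$. We construct waves that decay away from an interface and that no level can discard. The difficulty is that each level truncates them, and later levels may amplify the truncation error. We therefore construct chains of waves that satisfy the local equations of all levels with exponentially small residuals.

**Lemma 5.1.** *Let $\tau\ge2$, let $K\ge1$ be an integer, and suppose $H\ge C\tau K$. Let $Q^*$ be a cube of level $i^*\le L$. There are a Euclidean space $Y$ with $\dim Y\ge c(H_{i^*}/\tau)^{d-1}$ and linear maps $Y\ni g\mapsto u^{(q)}\in\mathbb R^n$, $q=0,\dots,K$, such that for $|g|=1$:*

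*(a) $a(D_{Q^*}u^{(0)})\ge1$, and all entries of the $u^{(q)}$ have modulus at most one;*

*(b) for every cube $Q$ of level at most $i^*$, every $q<K$, and every $w\in\mathbb R^n$,*
$$\big|4\tau\,t_Q(u^{(q)},w)-a(D_Qu^{(q+1)},D_Qw)\big|\le C\tau n\,2^{-K}\big(t_Q(w)+a(D_Qw)\big)^{1/2}.$$

*Proof.* Choose a face that $Q^*$ shares with another cube of level $i^*$, and call it the interface. It is tiled by $(H_{i^*}/H)^{d-1}$ faces $F$ of level 1. We call the two level-1 cubes adjacent to each $F$ *active*. In both we use coordinates $(x,y)\in[1;H]^{d-1}\times[0;H-1]$, where $y=0$ is the layer next to $F$.

*Frequencies.* The Laplacian of a path with $H$ vertices has eigenvalues $4\sin^2(\pi\zeta/2H)$, $0\le\zeta<H$. Let $J$ be the set of indices $\zeta$ with
$$\frac1{8\tau}\le2\sqrt{d-1}\,\sin\frac{\pi\zeta}{2H}\le\frac1{4\tau}.$$
Its cardinality $m$ is at least $H/(8\pi\sqrt{d-1}\,\tau)-1$. Hence $m\ge cH/\tau$ and $m\ge8K(d-1)$.

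For $\xi\in J^{d-1}$, let $\psi_\xi$ be the normalized tensor product eigenvector on $[1;H]^{d-1}$ and $T_\xi$ its eigenvalue. Let $\mu_\xi\in(0,1)$ solve $\mu^2=T_\xi(1-\mu)$, and put $\rho_\xi=1-\mu_\xi$. Since $1/(8\tau)\le\sqrt{T_\xi}\le1/(4\tau)$, we have
$$\rho_\xi+\rho_\xi^{-1}=2+T_\xi,\qquad\frac1{12\tau}\le\mu_\xi\le\frac1{4\tau}.$$
On both cubes adjacent to $F$, set
$$u^{(q)}(x,y)=\sum_{\xi\in J^{d-1}}g_{F,\xi}\,(4\tau\mu_\xi)^q\,\rho_\xi^{\,y}\,\psi_\xi(x),$$
and set $u^{(q)}=0$ outside the active cubes. Orthonormality gives $\sum_\xi\psi_\xi(x)^2\le1$, so for $|g|=1$ and any numbers $h_\xi$,
$$\Big|\sum_\xi g_{F,\xi}h_\xi\psi_\xi(x)\Big|\le\max_\xi|h_\xi|.\tag{5.1}$$
This bounds the entries. The edges crossing the interface contribute $|g|^2$ to $a(D_{Q^*}u^{(0)})$, and (a) follows.

*The space $Y$.* We require
$$\sum_\xi g_{F,\xi}\,\mu_\xi^r\,\psi_\xi(x)=0\tag{5.2}$$
for every $F$, every $0\le r<2K$, and every $x$ with a coordinate equal to $1$ or $H$. On each of these $2(d-1)$ sides, the restrictions of the $\psi_\xi$ span a space of dimension at most $m^{d-2}$. Thus (5.2) amounts to at most $4K(d-1)m^{d-2}\le m^{d-1}/2$ conditions per face $F$. The solution space $Y$ has the stated dimension.

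*Values on the other faces.* Let $\mu_0=1/(6\tau)$, so that $|\mu_0-\mu_\xi|\le\mu_0/2$. In the expansion
$$\rho_\xi^{\,y}=\sum_{r=0}^y\binom yr(1-\mu_0)^{y-r}(\mu_0-\mu_\xi)^r,$$
the terms with $r\ge K$ have total modulus at most $2^{-K}$, by the binomial theorem. Hence $(4\tau\mu_\xi)^q\rho_\xi^{\,y}$ differs by at most $2^{-K}$ from a polynomial in $\mu_\xi$ of degree less than $2K$.

By (5.1) and (5.2), $|u^{(q)}|\le2^{-K}$ on the lateral faces of the active cubes. The same holds for $y=H-1$, since $\rho_\xi^{H-1}\le e^{-(H-1)/(12\tau)}\le2^{-K}$.

*The residual.* We split the edges in $t_Q(u^{(q)},w)$ and $a(D_Qu^{(q+1)},D_Qw)$ into three classes.

- Edges inside a level-1 cube of $Q$ have weight one in both forms. The Neumann Laplacian of an active cube maps $\rho_\xi^{\,y}\psi_\xi$ to $(\mu_\xi/\rho_\xi)\psi_\xi$ on the layer $y=0$, to $-\mu_\xi\rho_\xi^{H-1}\psi_\xi$ on the layer $y=H-1$, and to zero elsewhere. By (5.1), the layers $y=H-1$ contribute at most $2^{-K}\|D_Qw\|_1$. This is at most $n2^{-K}a(D_Qw)^{1/2}$, because $\|D_Qw\|_2^2\le n\,a(D_Qw)$ by summation along grid lines.

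- Edges crossing the interface contribute nothing to $t_Q(u^{(q)},w)$, since $u^{(q)}$ takes equal values at their endpoints. At most one endpoint lies in $Q$. So they contribute $\sum_xu^{(q+1)}(x,0)w(x,0)$ to the second form, for each active cube in $Q$.

- On all remaining edges, the vectors $u^{(q)}$ and $u^{(q+1)}$ have modulus at most $2^{-K}$ at both endpoints. By the Cauchy–Schwarz inequality, these edges contribute at most $C\sqrt n\,2^{-K}(t_Q(w)+a(D_Qw))^{1/2}$.

The terms not yet estimated are multiples of $g_{F,\xi}\sum_x\psi_\xi(x)w(x,0)$. In the difference appearing in (b), their coefficient is
$$4\tau(4\tau\mu_\xi)^q\frac{\mu_\xi}{\rho_\xi}-(4\tau\mu_\xi)^{q+1}\Big(\frac{\mu_\xi}{\rho_\xi}+1\Big)=0.\qquad\square$$

**Theorem 5.2.** *Let $\alpha\equiv1$ and $\tau\ge2$, and suppose $H\ge C\tau(L\log\tau+\log n)$. The Galerkin hierarchy with any positive thresholds $\tau_i\le\tau$ satisfies*
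$$\dim Z_{i,j}\ge c\,(H_i/\tau)^{d-1}\qquad\text{for all }i\text{ and }j.$$
*In particular, $n_{L+1}\ge c\,(n^{1/d}/\tau)^{d-1}$.*

*Proof.* Here $a_i=a$ and $\tilde a_{i,j}=t_{i,j}$ on $X_i$. On $\mathbb R^n$, let $(u,w)_i=\sum_Qa(D_Qu,D_Qw)$, where $Q$ runs over the cubes of level $i$. Estimating edge by edge gives
$$a(u)\le2\|u\|_i^2,\qquad\sum_Qt_Q(u)\le4\|u\|_i^2,\qquad\|u\|_{i+1}^2\le2\|u\|_i^2.\tag{5.3}$$
Let $\beta_1=C\tau n^2$, with $C$ large, and $\beta_{i+1}=13\tau\beta_i$. Let $K$ be the least integer with $2^K>\beta_{L+1}$. Then $K\le C(L\log\tau+\log n)$, so Lemma 5.1 applies to any cube $Q^*$, of level $i^*$ say.

Fix $g\in Y$ with $|g|=1$. We claim that for each $i\le i^*$ there are $w^{(q)}\in X_i$ with
$$\|u^{(q)}-w^{(q)}\|_i\le\beta_i2^{q-K},\qquad q=0,\dots,K.\tag{5.4}$$
For $i=1$, take $w^{(q)}=u^{(q)}$.

Assume (5.4) on level $i$. Define a self-adjoint operator $S$ on $X_i$ by
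$$(Sv,\phi)_i=\sum_Qs_Q(D_Qv,D_Q\phi).$$
The orthogonal projection $\Pi$ of $X_i$ on $X_{i+1}$ is the spectral projection of $S$ for $[0,1/\tau_i)$.

Given $\phi\in X_i$, let $\hat\phi_Q\in X_i$ attain the minimum (3.3) for $D_Q\phi$. Then $s_Q(D_Qv,D_Q\phi)=t_Q(v,\hat\phi_Q)$ for all $v\in X_i$, and $t_Q(\hat\phi_Q)\le t_Q(D_Q\phi)\le2a(D_Q\phi)$. For $q<K$, we can write
$$\begin{aligned}(4\tau Sw^{(q)}-w^{(q+1)},\phi)_i={}&\sum_Q\big[4\tau\,t_Q(u^{(q)},\hat\phi_Q)-a(D_Qu^{(q+1)},D_Q\hat\phi_Q)\big]\\&+4\tau\sum_Qt_Q(w^{(q)}-u^{(q)},\hat\phi_Q)+(u^{(q+1)}-w^{(q+1)},\phi)_i.\end{aligned}$$
By Lemma 5.1(b), the first sum has modulus at most $\beta_12^{-K}\|\phi\|_i$. By (5.3) and (5.4), the other two terms are bounded by $12\tau\beta_i2^{q-K}\|\phi\|_i$ and $2\beta_i2^{q-K}\|\phi\|_i$. Hence
$$\|4\tau Sw^{(q)}-w^{(q+1)}\|_i\le(12\tau+3)\beta_i2^{q-K}.$$

Put $h_q=\|(I-\Pi)w^{(q)}\|_i$. The operator $S$ commutes with $\Pi$ and is at least $1/\tau$ on the range of $I-\Pi$. Therefore
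$$4h_q\le h_{q+1}+(12\tau+3)\beta_i2^{q-K}.$$
Lemma 5.1(a) gives $h_K\le\|u^{(K)}\|_i+\beta_i\le2\beta_i$. Downward induction on $q$ then gives $h_q\le8\tau\beta_i2^{q-K}$, so
$$\|u^{(q)}-\Pi w^{(q)}\|_i\le9\tau\beta_i2^{q-K}.\tag{5.5}$$
If $i<i^*$, then (5.3) and $9\sqrt2<13$ show that the vectors $\Pi w^{(q)}$ satisfy (5.4) on level $i+1$. This proves the claim.

Now use (5.5) with $i=i^*$ and $q=0$. It gives $z\in Z_{Q^*}$ with
$$a(D_{Q^*}u^{(0)}-z)<1\le a(D_{Q^*}u^{(0)}).$$
So $D_{Q^*}u^{(0)}$ is not $a$-orthogonal to $Z_{Q^*}$ for any nonzero $g\in Y$. It follows that $\dim Z_{Q^*}\ge\dim Y$. Summing over the $b^d$ cubes of level $L$ gives the bound on $n_{L+1}$. □

Since $L\le\log_2n$, the hypothesis holds when $H\ge C\tau\log\tau\log n$. For fixed $\tau$, the last matrix then has at least a fixed fraction of the order of the top separator in nested dissection.

The proof uses three properties of $t_Q$: it is a nonnegative combination of terms of edges touching $Q$, edges inside its level-1 cubes have weight one, and $\sum_Qt_Q\le2a$. The theorem thus also holds for the multiplicity-weighted splitting of [12] and [9, (2.6)–(2.7)], when the rows of the Gram factor are the edges and the aggregates are our cubes.

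### 5.2. The shifted hierarchy

We return to arbitrary coefficients with $1\le\alpha\le\Lambda$.

**Theorem 5.3.** *Let all thresholds equal $\tau\ge15(d+4)b$, and put $\ell_0=\lceil\log\Lambda/\log(\tau-1)\rceil$. The shifted hierarchy satisfies:*

*(a) $\dim Z_{i,j}\le2d\,(b\Lambda H^2)^{d-1}$ on all levels;*

*(b) $\dim Z_{i,j}\le2d\,b^{\ell_0(d-1)}$ for $i\ge\ell_0+1+\log_2H$;*

*(c) if $\Lambda=1$, then $\dim Z_{i,j}\le1$ for $i\ge1+\log_2H$.*

*Proof.* Put $\theta=\tau-1\ge14(d+4)b$. By Proposition 4.2, it suffices to bound $\nu_{i,j}$ for this value of $\theta$ on every level.

For a cube $Q$, let $\mathcal E_Q^\alpha$ be the energy of the edges inside $Q$, and $\mathcal E_Q\le\mathcal E_Q^\alpha$ the same energy with unit coefficients. Let $B_Q(v)$ be the sum of $v(x)^2$ over the edges $\{x,x'\}$ with $x\in Q$ and $x'\notin Q$. Put $r_Q(v)=\min_{\gamma\in\mathbb R}B_Q(v-\gamma)$. Forms attached to a subcube act on the restriction of $v$. By (4.1),
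$$f_Q\ge\theta\Big(\mathcal E_Q^\alpha+\sum_Pf_P\Big),\tag{5.6}$$
where $P$ runs over the cubes of the preceding level in $Q$. The sum is empty on level 1.

On a cube of side $m$, summation along grid lines gives $B_Q(v)\le(4d/m)\|v\|_2^2+4m\,\mathcal E_Q(v)$. If $v$ has mean zero, then $\|v\|_2^2\le(m^2/4)\mathcal E_Q(v)$. Hence
$$r_Q\le(d+4)\,m\,\mathcal E_Q.\tag{5.7}$$

Let $Q$ have level at least two, and let $\bar v$ equal on each $P$ the constant attaining $r_P(v)$. Then
$$B_Q(v-\bar v)\le\sum_Pr_P(v),\qquad\mathcal E_Q(\bar v)\le3\mathcal E_Q(v)+3\sum_Pr_P(v).$$
Applying (5.7) to the array of these $b^d$ constants gives $r_Q(\bar v)\le(d+4)b\,\mathcal E_Q(\bar v)$. Therefore
$$r_Q\le\big(2+6(d+4)b\big)\Big(\mathcal E_Q+\sum_Pr_P\Big)\le\frac\theta2\Big(\mathcal E_Q+\sum_Pr_P\Big).\tag{5.8}$$

Let $\eta_i=\max(1,2^{1-i}H)$, so that $\eta_{i+1}=\max(1,\eta_i/2)$. Starting from (5.7) on level 1 and comparing (5.8) with (5.6), we obtain by induction
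$$r_Q\le\tfrac12\eta_if_Q\qquad\text{for every cube }Q\text{ of level }i.$$

Now let $Q=\omega_{i,j}$, and let $0\le\ell<i$ satisfy $\theta^\ell\ge\Lambda\eta_{i-\ell}$. For each cube $P\subset Q$ of level $i-\ell$ touching the boundary of $Q$, require that the constant attaining $r_P(v)$ be zero. These are at most $2d\,b^{\ell(d-1)}$ linear conditions on $v\in U_{i,j}$, and a single one if $\ell=0$. Under them, (5.6) gives
$$a(v)\le\mathcal E_Q^\alpha(v)+\Lambda\sum_Pr_P(v)\le\Big(\frac1\theta+\frac{\Lambda\eta_{i-\ell}}{2\theta^\ell}\Big)f_Q(v)\le f_Q(v).$$
So $\nu_{i,j}$ is at most the number of conditions. The choice $\ell=\ell_0$ proves (b) and (c).

For (a), take $\ell=\lceil\log(\Lambda H)/\log\theta\rceil$, so that $b^\ell\le b\Lambda H$. This settles the levels $i>\ell$. If $i\le\ell$, then $H_i\le\Lambda H^2$. We require instead that $v$ vanish on the boundary layer of $Q$, which has at most $2dH_i^{d-1}$ points. Then $a(v)=\mathcal E_Q^\alpha(v)\le f_Q(v)$. □

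The next result shows that the threshold must be at least proportional to $b$ for the dimensions to stay bounded.

**Proposition 5.4.** *Let $\alpha\equiv1$. Every hierarchy admissible for a constant threshold $\sigma\ge1$ satisfies*
$$\dim Z_{i,j}\ge\big\lfloor H_i/(C\sigma)^i\big\rfloor^{d-1}.$$

*Proof.* Let $\theta=6kk_c\sigma$. Using a fixed $u\in\mathbb R^n$ in every minimum (4.1) gives, by induction,
$$\sum_jf_{i,j}(D_{i,j}u)\le(2k\theta)^ia(u).$$
Take a face that $Q=\omega_{i,j}$ shares with another cube. On the layer of $Q$ along this face, center $\lfloor H_i/(2R)\rfloor^{d-1}$ tents $(1-|x-x_0|_\infty/R)_+$ at spacing $2R$. Their supports are disjoint and not joined by any edge. Each tent $u$ satisfies $a(u)\le CR^{d-2}$ and $a(D_Qu)\ge cR^{d-1}$.

For $R=\lceil C(2k\theta)^i\rceil$ with $C$ large enough, every nonzero combination of tents has $a(D_Qu)>f_Q(D_Qu)$. Proposition 4.3 concludes the proof. □

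Finally, we account for the inner iterations. We work in exact arithmetic and count $O(m^3)$ operations for a dense eigenproblem of order $m$.

**Corollary 5.5.** *There is $b_0=b_0(d)$ with the following property. For $b\ge b_0$ and $\tau=15(d+4)b$, the shifted hierarchy with inner Chebyshev iterations gives an SPD preconditioner for $A$ with preconditioned condition number at most $Cb$. Its setup and each application cost at most $(b\Lambda H)^Cn$ operations, for every $L$.*

*Proof.* Let $\kappa_*\le Cb$ be the bound of Theorem 3.4, and let $\gamma=\lceil\sqrt{3\kappa_*}\,\rceil$. If $A_{i+1}^{-1}$ in (1.1) is replaced by a symmetric matrix between $\frac12A_{i+1}^{-1}$ and $\frac32A_{i+1}^{-1}$, the preconditioned spectrum on level $i$ lies in a known interval of ratio $3\kappa_*$. Then $\gamma$ Chebyshev steps approximate $A_i^{-1}$ with relative error at most $2e^{-2}<\frac12$. Downward induction from level $L$ proves the bound.

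By Theorem 5.3(a), all local matrices and $A_{L+1}$ have order at most $(b\Lambda H)^C$. Level $i$ has $N_1b^{-d(i-1)}$ subdomains and is visited $\gamma^{i-1}$ times. Since $\gamma\le C\sqrt b\le b^d/2$ for $b\ge b_0$, the costs are bounded by a convergent geometric series. □

Theorems 5.2 and 5.3 can be applied to the same data. Take $\alpha\equiv1$, $b=b_0$, $\tau=15(d+4)b$, and $H$ a sufficiently large multiple of $L$, so that $H$ is of order $\log n$. For large $L$, both hierarchies have the same condition number bound on every level, while
$$n_{L+1}\ge c\,n^{1-1/d}\quad\text{(Galerkin)},\qquad n_{L+1}\le b^d\quad\text{(shifted)}.$$

## 6. Conclusion

In this paper we studied the dimensions of a hierarchy built from inherited LSPSD matrices and Boolean partitions of unity. With Galerkin coarse matrices, choosing the smallest space on each level can leave a last problem of separator size, even for the Laplacian. A diagonal shift, which needs no further eigenvalue computation, preserves the condition number bound and makes all local spaces minimal at once, up to a constant factor in the thresholds.

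This minimality concerns the local inequality (3.4). Smaller spaces may give good actual condition numbers without satisfying it. Other partitions of unity are not covered, the constants in Theorem 5.2 are not optimized, and we have not run numerical experiments.
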